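# The Cost of Certifying Probabilistic Multiparty Sessions with Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** Junge, Lee, Paulus, Yoshida and Parker bound the probability that a multiparty session is deadlock-free or live by model checking its types. We prove lower bounds on the cost of this method that survive any sound strengthening of its typing rules. They apply to every extension, decidable or not, that keeps the type syntax, types each process separately, and retains the guarantees under the same fully informed schedulers. They hold in the fragment without conditionals or data, where for a fixed number of participants the exact probability of deadlock is computable in polynomial time.

For every such extension, there are two-party sessions that can be certified with probability close to 1, but only by doubly exponentially large types. For five-party sessions that are in fact almost surely live, it is EXPTIME-hard to decide whether the best certifiable liveness probability is 0 or 1. For the original rules and the full calculus with rational probabilities, we give corresponding upper bounds: doubly exponential types suffice, and the best bound is computable in exponential time. Comparing that bound with a threshold is EXPTIME-complete, already with two participants for deadlock-freedom and three for liveness.

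## 1 Introduction

**Probabilistic multiparty session types.** In bottom-up session typing [2], each process receives a local type, and the collection of types is model checked. Junge et al. [1] extend this method to processes that flip coins. A typing context denotes a Markov decision process (MDP). Its minimum probabilities of deadlock-freedom and liveness are lower bounds for every session that it types, so the context serves as a *certificate*.

**Better typing rules.** The subtyping of [1] is not precise, and its authors propose refining it. Their merge operator also discards probabilities: when the outcomes of a flip begin with the same action, the difference between them becomes nondeterminism. One might expect better rules to recover this information, at least for finite-state processes that have no data to abstract. We show that they cannot always do so, and we measure the resulting cost.

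### Overview

**Step (1): Hidden flips must be forgotten.** Consider a process that chooses uniformly among $m$ branches. Each branch waits for the message $\mathsf{stop}$. One then answers $\mathsf{bad}$, and the others answer $\mathsf{ok}$. A tempting type is

$$\mathsf s?\mathsf{stop}.\ \oplus\{\tfrac1m:\mathsf s!\mathsf{bad},\ \ 1-\tfrac1m:\mathsf s!\mathsf{ok}\}.$$

No sound system can assign it. The scheduler of a session sees the flip, and it can reveal the outcome to $\mathsf s$ by resolving a race between two other senders. We show that every sound type must let its scheduler avoid $\mathsf{ok}$ with certainty. Since processes are typed separately, this constraint also affects sessions that have no races.

**Step (2): Certificates are large.** Suppose that each branch runs a different automaton on the incoming messages. To promise $\mathsf{ok}$, a type must follow all the automata at once. A recursive type is a tree with back edges, and on random input this costs a second exponential.

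**Step (3): Good certificates are hard to find.** When the experiment is repeated, a type may use its earlier outputs to fix later flips in advance. We show that a finite type cannot benefit from this if the flips can be redrawn arbitrarily often. This lets us encode alternating polynomial space.

**Contributions and Outline.** **§2** defines *sound disciplines*, the extensions of [1] to which the lower bounds apply, on the fragment without conditionals or data. **§3** shows that all sound disciplines give the same best bound on a family of two-party sessions (Theorem 3.3). **§4** proves the doubly exponential size bound (Theorem 4.1). **§5** proves EXPTIME-hardness for every sound discipline, with five participants (Theorem 5.1). **§6** proves the upper bounds and EXPTIME-completeness for the original rules (Theorems 6.1 and 6.2). **§7** discusses related work and the scope of the results. The appendices contain the remaining proofs.

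## 2 Sessions, Types and Sound Disciplines

### 2.1 The Calculus and Its Typing System

We recall what we need from [1]. Recursion is guarded, terms are read up to unfolding, and paths record their transition labels.

**Processes** are given by

$$P::=\mathbf 0\mid \mathsf p!\ell\langle e\rangle.P\mid \textstyle\sum_i \mathsf p_i?\ell_i(x_i).P_i\mid \mathsf{if}\ e\ \mathsf{then}\ P\ \mathsf{else}\ Q\mid \mathsf{flip}(p)\{P,Q\}\mid \mu X.P\mid X.$$

A *session* $M$ assigns a process to each of finitely many participants. Communication is synchronous. The session reduces to $\mathsf{error}$ if $\mathsf p$ offers $\ell$ to a participant whose branching has an input from $\mathsf p$, but none from $\mathsf p$ labelled $\ell$. A *race* is a branching with several senders.

**Types** are given by

$$T::=\mathsf{end}\mid \&\{\mathsf p_i?\ell_i(B_i).T_i\}_i\mid \textstyle\sum_i\oplus\{p_{ij}:\mathsf p_{ij}!\ell_{ij}\langle B_{ij}\rangle.T_{ij}\}_j\mid\mu\mathbf t.T\mid\mathbf t,$$

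where the sorts $B$ are $\mathsf{bool}$, $\mathsf{nat}$ and $\mathsf{int}$. The participant–label pairs within a branching, or within one summand of a selection, are distinct. In a *context* $\Delta$, a selection proceeds in three stages: the scheduler picks a summand, a branch is drawn at random, and its message is sent. The context is *safe* if in every reachable state a drawn message is accepted whenever its recipient has some input from its sender.

**Subtyping** $\leqslant$ is coinductive. A branching subtype may offer more inputs, from the same set of senders. Each summand of a selection subtype must have the same prefixes and probabilities as some summand of the supertype. Continuations are covariant. We write $\sqcup$ for the least upper bound.

**Typing** $\vdash$ has subsumption and the usual rules for prefixes, conditionals and recursion. A flip receives the *merge* $T_1\sqcap_pT_2$ of the types of its branches, which must have the same constructor. The merge of two branchings keeps the common inputs whose continuations have a join, and joins those continuations; the set of senders must stay the same. The merge of two selections mixes every pair of summands with weights $p$ and $1-p$, joining the continuations of shared prefixes.

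**Properties.** A scheduler sees the whole history, including the outcomes of flips. A path is *fair* if enabled internal steps are eventually taken and every communication enabled infinitely often occurs infinitely often. It is *live* if every pending output or branching is eventually consumed. A *deadlock* is an irreducible state with an unfinished participant.

For a session or a context, $\mathbb P_{\sf df}$ and $\mathbb P_{\sf live}$ denote the least probabilities of avoiding deadlock and of being live, over almost surely fair schedulers. A deadlocking path is not live, so $\mathbb P_{\sf live}\le\mathbb P_{\sf df}$. Throughout, $\varphi\in\{\mathsf{df},\mathsf{live}\}$.

We use four results of [1].

- **(F1)** If $\vdash M:\Delta$, then $M$ cannot reach $\mathsf{error}$ and $\mathbb P_\varphi(\Delta)\le\mathbb P_\varphi(M)$ (Cor. 4.2, Thms. 4.26 and 4.27).
- **(F2)** If $\Delta\leqslant\Delta'$ and $\Delta'$ is safe, then $\Delta$ is safe and $\mathbb P_\varphi(\Delta')\le\mathbb P_\varphi(\Delta)$ (Prop. 4.18).
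- **(F3)** Types with a common supertype have a join. Replacing the operands of a defined merge by subtypes gives a defined merge that is a subtype of the original (Lemma 4.20 and Appendices B, C).
- **(F4)** Safety and $\mathbb P_\varphi$ are computable in time polynomial in the size of the labelled MDP of a context (Thm. 6.6 and its proof).

### 2.2 Sound Disciplines

A process is *plain* if it has no conditionals and its only payload is $\mathsf{true}$. A type is *plain* if its only sort is $\mathsf{bool}$. In §§2.2–5 everything is plain, and we omit payloads and sorts.

A plain session with $k$ participants is an MDP with at most $|M|^k$ states other than $\mathsf{error}$. For fixed $k$ and rational probabilities, $\mathbb P_{\sf df}(M)$ is therefore computable in polynomial time.

**Definition 2.1 (Discipline).** A *discipline* is any relation $\Vdash$ between closed plain processes and closed plain types such that $\vdash P:T$ implies $P\Vdash T$. We write $\Vdash M:\Delta$ if $\Delta$ is safe, has the same participants as $M$, and satisfies $M(\mathsf p)\Vdash\Delta(\mathsf p)$ for each of them. The discipline is *sound* if (F1) holds with $\Vdash$ in place of $\vdash$. Its *best bound* is

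$$\mathsf{best}^{\Vdash}_\varphi(M)=\sup\{\mathbb P_\varphi(\Delta):\ \Vdash M:\Delta\}.$$

The original system is a sound discipline. So is any extension of it by new subtyping, merging or semantic rules for which (F1) remains true.

**Notation.** The *nodes* of a type $T$ are the occurrences of $\mathsf{end}$, branchings and selections in its syntax tree, and $|T|$ is their number. A type variable is an edge back to an ancestor node, possibly the current one. For a node $u$ and a word $w$, let $u\cdot w$ be the node reached by receiving the letters of $w$ from $\mathsf s$, if it exists. We identify $T$ with its root. The participant $\mathsf z$ is absent from all our sessions, so an output to $\mathsf z$ blocks forever.

A *realiser* of $T$ is the process obtained by choosing one summand at each selection node, implementing it by nested flips, and reading the other constructors as process constructors.

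**Lemma 2.2 (Replacement).** *Every realiser $P$ of $T$ satisfies $\vdash P:T$. Hence, if $\Vdash M:\Delta$ and $M'$ is $M$ with $M(\mathsf r)$ replaced by a realiser of an unfolding of $\Delta(\mathsf r)$, then $\Vdash M':\Delta$.*

*Proof.* Give each process variable the closed type of the corresponding binder, and use induction on the syntax. Nested flips over distinct prefixes merge to exactly the chosen summand, which is a subtype of its selection. ∎

## 3 Typing Hidden Probabilistic Choice

Fix a finite alphabet $A$ and further labels $\mathsf{stop},\mathsf{pad},\mathsf{go},\mathsf{ok},\mathsf{bad}$. A *checker* is a process, closed apart from $X$, generated by

$$C::=\textstyle\sum_{a\in A}\mathsf s?a.C_a+\mathsf s?\mathsf{stop}.V\ \mid\ \mu Y.C\ \mid\ Y,\qquad V::=\mathsf s!\mathsf{ok}.\mathbf 0\ \mid\ \mathsf s!\mathsf{bad}.X.$$

Its *language* is the set of $w\in A^*$ for which it answers $\mathsf{bad}$ after receiving $w\,\mathsf{stop}$. Take checkers $C_1,\dots,C_m$ with languages $L_1,\dots,L_m$, and put $L=\bigcup_iL_i$. Write $\mathsf{pick}_i$ for a uniform choice made by nested flips. The *one-round* and *repeated monitors*, both run by participant $\mathsf r$, are

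$$R=\mathsf{pick}_i\,C_i\{\mathbf 0/X\},\qquad R^\omega=\mu X.\,\mathsf{pick}_i\,(\mathsf s?\mathsf{pad}.X+\mathsf s?\mathsf{go}.C_i).$$

For a regular language $K\subseteq A^*$ and a type $U$, define a type by the finitely many equations

$$D_K[U]=\&\{\mathsf s?a.D_{a^{-1}K}[U]\ (a\in A),\ \ \mathsf s?\mathsf{stop}.V_K\}.$$

Here $V_K=\sum\{\mathsf s!\mathsf{ok}.\mathsf{end},\ \mathsf s!\mathsf{bad}.U\}$ if $K$ contains the empty word, and $V_K=\mathsf s!\mathsf{ok}.\mathsf{end}$ otherwise. Put $D^\omega=\mu\mathbf t.\&\{\mathsf s?\mathsf{pad}.\mathbf t,\ \mathsf s?\mathsf{go}.D_L[\mathbf t]\}$.

**Lemma 3.1.** (Proof in Appendix A.) *We have $\vdash R:D_K[\mathsf{end}]$ for every regular $K\supseteq L$, and $\vdash R^\omega:D^\omega$.*

These types let the scheduler choose the checker after it has seen the word. The next lemma shows that this loss is forced. A type $T$ *promises* $w$ if $T\cdot w\,\mathsf{stop}$ is a selection in which every summand has a branch $\mathsf s!\mathsf{ok}$.

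**Lemma 3.2 (One round).** (Proof in Appendix A.) *If $\Vdash$ is sound and $R\Vdash T$, then $T$ promises no word of $L$.*

Now let $\mathsf s$ run the realiser of

$$S=\mu\mathbf t.\oplus\{p_a:\mathsf r!a.\mathbf t\ (a\in A),\ \ p_{\sf stop}:\mathsf r!\mathsf{stop}.\&\{\mathsf r?\mathsf{ok}.\mathsf{end},\ \mathsf r?\mathsf{bad}.\mathsf z!\mathsf{tok}.\mathsf{end}\}\},$$

where $\mathsf{tok}$ is a dummy label and all probabilities are positive. Let $\mathsf r$ run $R$. Call this session $M(S,R)$, and let $W$ be the random word that precedes $\mathsf{stop}$ in the sequence of independent draws of $S$.

**Theorem 3.3 (All sound disciplines agree).** (Proof in Appendix A.) *Let $\Vdash$ be sound. If $\Vdash M(S,R):\Delta$, then $\mathbb P_\varphi(\Delta)\le\Pr[\Delta(\mathsf r)\text{ promises }W]$. Moreover,*

$$\mathsf{best}^{\Vdash}_\varphi(M(S,R))=\Pr[W\notin L].$$

**Example 3.4.** Take $L_1=A^*$ and $L_2=\dots=L_m=\emptyset$. The session is deadlock-free with probability $1-1/m$. Its best bound in every sound discipline is $0$.

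## 4 The Size of Certificates

Even when a good bound is available, the type that proves it may be very large.

**Theorem 4.1.** (Proof in Appendix B.) *For every $n\ge6$ there is a plain two-party session $M_n$, without races and with $O(n^4)$ syntax nodes, such that:*

1. *the original rules type $M_n$ by a context with $O(n)$ syntax nodes, and also by a context $\Delta$ with $\mathbb P_\varphi(\Delta)\ge1-1/n$;*
2. *in every sound discipline, $\Vdash M_n:\Delta$ and $\mathbb P_\varphi(\Delta)>2^{-n}$ imply $|\Delta(\mathsf r)|>2^{2^n}$. Even as a graph with arbitrary sharing, such a $\Delta(\mathsf r)$ has more than $2^n$ nodes.*

Thus safety has a small certificate, while every useful quantitative certificate is doubly exponential. The translation of [1, §5] follows the syntax tree of each type, so the resulting PRISM module is doubly exponential too.

**The construction.** Let $d=16n$ and $\theta=2^{-3n}$, and choose a prime $k$ with $2dn\le k\le4dn$. The alphabet consists of *increments* $a_1,\dots,a_d$ and *tests* $c_1,\dots,c_d$. In $S$, put

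$$p_{a_i}=(1-\theta-\theta^2)/d,\qquad p_{c_i}=\theta/d,\qquad p_{\sf stop}=\theta^2.$$

A word belongs to $L_i$ if it contains no $c_i$, or if the number of letters $a_i$ before its first $c_i$ is divisible by $k$. The checker $C_i$ is a cycle of $k$ nested recursions, each with an exit on $c_i$ to a loop that gives a fixed answer. It has $O(kd)$ syntax nodes. We set $M_n=M(S,R)$, with these $d$ checkers.

## 5 The Complexity of the Best Bound

**Theorem 5.1.** (Proof in Appendix C.) *For every language $\mathcal L$ in EXPTIME there is a polynomial-time map from words $y$ to plain five-party sessions $M^{\sf live}_y$ and $M^{\sf df}_y$, typable by the original rules, with*

$$\mathbb P_{\sf live}(M^{\sf live}_y)=1,\qquad\mathbb P_{\sf df}(M^{\sf df}_y)\ge1-2^{-|y|},$$

*such that every sound discipline satisfies:*

| | $\mathsf{best}^{\Vdash}_{\sf live}(M^{\sf live}_y)$ | $\mathsf{best}^{\Vdash}_{\sf df}(M^{\sf df}_y)$ |
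|---|---|---|
| $y\in\mathcal L$ | $0$ | $0$ |
| $y\notin\mathcal L$ | $1$ | at least $1-2^{-\lvert y\rvert}$ |

Since P ≠ EXPTIME, no sound discipline has a best bound that can be approximated in polynomial time within any fixed additive error below $1/2$.

### 5.1 Games

A *game* has Boolean variables $1,\dots,m$ with $m\ge2$, an initial valuation, and actions $1,\dots,\kappa$. One action is called $\mathsf{claim}$. Each action has a precondition and two effects, all of which are partial valuations.

A *move* $(\alpha,b)$ overwrites the current valuation with effect $b\in\{0,1\}$ of action $\alpha$. A *play* is a sequence of moves. It is *valid at $i$* if no move has a precondition that contradicts the value of variable $i$ at that time. It is *valid* if it is valid at every $i$.

**Lemma 5.2.** (Proof in Appendix C.) *For $\mathcal L$ in EXPTIME, one can construct from $y$ in polynomial time a game such that, for some $N\ge1$:*

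1. *if $y\in\mathcal L$, some strategy for choosing actions keeps every play valid and chooses only $\mathsf{claim}$ from a fixed step onwards;*
2. *if $y\notin\mathcal L$, some strategy for choosing the bits $b$ allows no valid play of more than $N$ moves;*
3. *no valid play has $\mathsf{claim}$ among its first $2N$ moves.*

### 5.2 Encoding

The alphabet consists of the moves, a letter $\mathsf{skip}$, and tests $c_1,\dots,c_m$. A *round word* is a nonempty play, with $\mathsf{skip}$ between consecutive moves, followed by one test.

The checker $C_i$ ignores $\mathsf{skip}$ and tracks variable $i$. On a move whose precondition contradicts that variable, or on a test other than $c_i$, it enters a loop that answers $\mathsf{ok}$. On $c_i$ it enters a loop that answers $\mathsf{bad}$. It has four states, so its term has polynomial size. A round word ending in $c_i$ lies in $L$ exactly when its play is valid at $i$.

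Participant $\mathsf r$ runs $R^\omega$. The other four participants run the realisers of the following types. Two *helpers* $\mathsf h_0,\mathsf h_1$ have type $\mu\mathbf t.\mathsf s!\mathsf{tok}.\mathbf t$. An *observer* $\mathsf g$ has type $\mu\mathbf t.\&\{\mathsf s?\mathsf{tick}.\mathbf t,\ \mathsf s?\mathsf{tok}.\mathsf{end}\}$. Abbreviating $\mathsf h_b?\mathsf{tok}$ to $\mathsf h_b?$, the type of $\mathsf s$ is $S_\theta$:

$$
\begin{aligned}
S_\theta&=\mu\mathbf t.\&\{\mathsf h_1?.\,\mathsf r!\mathsf{pad}.\mathbf t,\ \ \mathsf h_0?.\,\mathsf h_1?.\,\mathsf r!\mathsf{go}.\,\mu\mathbf t'.F_1\}\\
F_\alpha&=\&\{\mathsf h_0?.B_\alpha,\ \mathsf h_1?.F_{\alpha+1}\}\quad(\alpha<\kappa),\qquad F_\kappa=B_\kappa\\
B_\alpha&=\oplus_{b\in\{0,1\}}\ \tfrac12:\mathsf r!(\alpha,b).\oplus\{\tfrac12:\mathsf r!\mathsf{skip}.\mathbf t',\ \ \tfrac1{2m}:\mathsf r!c_i.\,\mathsf r!\mathsf{stop}.G_\alpha\ (i\le m)\}\\
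G_\alpha&=\&\{\mathsf r?\mathsf{ok}.\,\mathsf g!\mathsf{tok}.\mathit{Loop},\ \ \mathsf r?\mathsf{bad}.E_\alpha\}\\
\mathit{Loop}&=\mu\mathbf t''.\&\{\mathsf h_0?.\mathbf t'',\ \mathsf h_1?.\mathbf t''\}.
\end{aligned}
$$

Here $E_\alpha=\mathbf t$, except that for $\theta>0$ we put

$$E_{\sf claim}=\oplus\{\theta:\mathsf z!\mathsf{tok}.\mathsf{end},\ \ 1-\theta:\mathsf g!\mathsf{tick}.\mathbf t\}.$$

The session $M^{\sf live}_y$ has $\theta=0$. The session $M^{\sf df}_y$ has $\theta=2^{-|y|}/(2m)$.

In each round, the scheduler decides how often $\mathsf r$ redraws its checker. It then plays the game against random bits until a random variable is tested. The answer $\mathsf{ok}$ releases the observer, and the answer $\mathsf{bad}$ normally starts another round.

### 5.3 Repeated Rounds

Let $Z$ be a set of nodes of a type $T$. A node *escapes* $Z$ if it is a selection in which every summand has either a branch $\mathsf s!\mathsf{ok}$ or a branch $\mathsf s!\mathsf{bad}$ leading outside $Z$.

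**Lemma 5.3 (Repeated rounds).** (Proof in Appendix C.) *Let $\Vdash$ be sound and let $M$ be either session above. Suppose $\Vdash M:\Delta$, and put $T=\Delta(\mathsf r)$. Then there is a set $Z$ of nodes of $T$, containing the root, with the following property. Every $u\in Z$ has a number $k\ge0$ such that there is no round word $w\in L$ for which $u\cdot\mathsf{pad}^k\,\mathsf{go}\,w\,\mathsf{stop}$ exists and escapes $Z$.*

So whichever sound type is chosen, a player who keeps its plays valid can avoid $\mathsf{ok}$ forever.

## 6 Least Types and Upper Bounds

We return to the full calculus, with conditionals, data and all three sorts, under the original rules. Probabilities are rational and are written in binary. Let $\mathsf{val}_\varphi(M)$ be the supremum of $\mathbb P_\varphi(\Delta)$ over all $\Delta$ with $\vdash M:\Delta$.

A *sorting* of a process assigns a sort to each input and output prefix so that all its expressions are well sorted. Every typing derivation determines a sorting.

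**Theorem 6.1 (Least types).** (Proof in Appendix D.) *Let $P$ be a closed process of size $n$, with a given sorting. In time $2^{O(n^2)}$ one can decide whether $P$ is typable with that sorting and, if it is, construct a graph for its least such type. As a term, this type has size $2^{2^{O(n)}}$.*

No annotations on recursion are needed, whereas the proof of [1, Thm. 3.14] assumes them.

**Theorem 6.2.** (Proof in Appendix D.) *For a session $M$ of size $n$, one can decide typability and compute $\mathsf{val}_\varphi(M)$ in time $2^{O(n^2)}$. If $M$ is typable, the value is attained by a context of size $2^{2^{O(n)}}$. Deciding whether $\mathsf{val}_\varphi(M)\ge1/2$ is EXPTIME-complete. It is hard already for typable plain sessions without races, with two participants for deadlock-freedom and three for liveness.*

## 7 Related Work and Conclusion

**Complexity of multiparty session types.** The closest work is that of Udomsrirungruang and Yoshida [3], which has no probabilities. They infer minimum types by a subset construction and exhibit processes whose minimum type is exponentially large. They also prove that checking contexts is PSPACE-complete when the number of participants is unbounded. Theorem 6.1 adapts their construction to flips, sums and races. Li et al. [4] prove an exponential lower bound for projections of global types. Theorem 4.1 differs from these size bounds in being doubly exponential and in covering every useful type in every sound discipline.

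Junge et al. [1] check a given context with $k$ participants in time $|\Delta|^{O(k)}$ and observe that their inference procedure can grow exponentially. They prove no hardness result for finding a good context.

**Probabilistic session types.** Raimalani [5] gives an earlier bottom-up system with probability intervals. The merge of [1] descends from binary systems [6, 7]. Our lower bounds make no claim about those calculi, because our tests need races.

**Schedulers that see coins.** It is well known that an informed scheduler can detect when a random choice is made. See Deng et al. [8] for testing preorders, Chatzikokolakis and Palamidessi [9] for security protocols, and Golab et al. [10] for concurrent objects. Lemma 3.2 applies this idea to an unknown type. Realisers, and tests built from a type, follow the use of characteristic processes in preciseness proofs [11].

**Automata and games.** Lemma 5.2 is a routine encoding of alternation [12], as used for probabilistic planning by Littman [13]. The hardness of combining an MDP with a nondeterministic automaton goes back to Courcoubetis and Yannakakis [14]. What is new here is that soundness forces the nondeterminism on a process that has only coin flips. The second exponential in Theorem 4.1 resembles lower bounds for regular expressions [15], but it must hold for types that are only approximately right.

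**Conclusion.** No sound strengthening of the typing rules of [1] avoids doubly exponential certificates or an EXPTIME-hard best bound. The original rules meet both limits, up to polynomials in the exponent. Stronger rules may still improve the bounds on other sessions, and we prove no upper bound for them.

To escape the lower bounds while keeping the existing typings, one must change another part of the framework. Possible changes are silent probabilistic choice in types, schedulers that cannot see private flips, typing judgements that inspect the other participants, and restrictions on races.

## A Appendix for Section 3

**Proof of Lemma 3.1.** By coinduction, $K\subseteq K'$ implies $D_K[U]\leqslant D_{K'}[U]$. Assume $X:U$, and give each variable $Y$ the type $D_K[U]$, where $K$ is the language of its binder. Induction on the syntax gives $C_i$ the type $D_{L_i}[U]$, and hence the type $D_K[U]$ for every regular $K\supseteq L$.

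The merge of a branching with itself is that branching. Taking $U=\mathsf{end}$ therefore types $R$. Taking $U=D^\omega$ gives each operand of the pick in $R^\omega$ the type $D^\omega$, which types $R^\omega$. ∎

**Tests.** We test a type $T$ at $\mathsf r$ using participant $\mathsf s$, two helpers, and one further participant $\mathsf g$. The helpers and the type $\mathit{Loop}$ are as in §5.2. In a test, the names $\mathsf h_0,\mathsf h_1,\mathsf g,\mathsf z$ are chosen so that they do not occur in $T$. Consequently $\mathsf r$ can communicate only with $\mathsf s$.

Every participant other than $\mathsf r$ runs the realiser of its type. Once $\mathsf s$ reaches $\mathit{Loop}$, deadlock is impossible. If $\mathsf s$ terminates or blocks forever, the helpers are stuck and deadlock follows. We write $\mathsf r?\mathit{other}.\mathsf{end}$ for branches that accept $\mathsf{bad}$ and every label of $T$, except for the labels listed explicitly.

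**Proof of Lemma 3.2.** Suppose that $T$ promises some $w\in L$. Choose $\gamma\in(0,1)$ such that each summand of $T\cdot w\,\mathsf{stop}$ gives $\mathsf s!\mathsf{ok}$ probability at least $\gamma$. Give $\mathsf g$ the type $\mathsf s?\mathsf{tok}.\mathsf{end}$, and give $\mathsf s$ the type

$$\mathsf r!w.\ \&\left\{\begin{array}{l}\mathsf h_0?.\ \mathsf r!\mathsf{stop}.\ \&\{\mathsf r?\mathsf{ok}.\mathit{Loop},\ \mathsf r?\mathit{other}.\mathsf{end}\},\\ \mathsf h_1?.\ \oplus\{\gamma:\mathsf g!\mathsf{tok}.\mathit{Loop},\ \ 1-\gamma:\mathsf z!\mathsf{tok}.\mathsf{end}\}\end{array}\right\},$$

where $\mathsf r!w$ sends the letters of $w$ in order. Let $\Delta'$ be this context with $\mathsf r:T$. Let $M'$ be the corresponding session with $R$ at $\mathsf r$.

The context is safe. The type $T$ accepts $w\,\mathsf{stop}$, and $\mathsf s$ accepts every label of $T$ when it listens to $\mathsf r$. The messages $\mathsf{tok}$ always match. Hence $\Vdash M':\Delta'$.

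In $\Delta'$, participant $\mathsf r$ visits only branchings before $\mathsf{stop}$. No random step therefore precedes the race. Either outcome of the race leads to $\mathit{Loop}$ with probability at least $\gamma$, so $\mathbb P_{\sf df}(\Delta')\ge\gamma$.

In $M'$, let the scheduler observe the index $i$ picked by $R$ and choose $\mathsf h_0$ exactly when $w\in L_i$. In $\mathit{Loop}$ it alternates the helpers, so it is fair. It chooses $\mathsf h_0$ with probability at least $1/m$, and in that case deadlock is certain. Thus $\mathbb P_{\sf df}(M')\le(1-1/m)\gamma<\gamma$, which contradicts soundness. ∎

**Proof of Theorem 3.3.** Let $T=\Delta(\mathsf r)$. Take a realiser of $T$ that chooses a summand without $\mathsf s!\mathsf{ok}$ wherever one exists. Substitute it for $R$ to obtain $M'$. By Lemma 2.2 and soundness, $M'$ cannot reach $\mathsf{error}$, and $\mathbb P_{\sf df}(\Delta)\le\mathbb P_{\sf df}(M')$.

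Suppose that $T$ does not promise $W$. If the realiser fails to accept some letter of $W\,\mathsf{stop}$, the session deadlocks, since it cannot reach $\mathsf{error}$. Otherwise the next action of the realiser is not $\mathsf s!\mathsf{ok}$. Then $\mathsf s$ either receives nothing, or receives $\mathsf{bad}$ and blocks on $\mathsf z$. Both cases end in deadlock. This proves the inequality. With Lemma 3.2, it gives $\mathsf{best}^{\Vdash}_\varphi\le\Pr[W\notin L]$.

Conversely, the context $\mathsf s:S,\ \mathsf r:D_L[\mathsf{end}]$ is safe, and it types the session by Lemmas 2.2 and 3.1. In this context both participants terminate whenever $W\notin L$. ∎

## B Appendix for Section 4

**Proof of Theorem 4.1(1).** The small context is $\mathsf s:S,\ \mathsf r:D_{A^*}[\mathsf{end}]$. For the second context we use $D_L[\mathsf{end}]$, so by the proof of Theorem 3.3 it suffices to bound $\Pr[W\in L]$.

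View $W$ as a prefix of an infinite sequence of independent draws. The probability that $\mathsf{stop}$ precedes $c_i$ is at most $\theta^2/(\theta/d)=d\theta$. The number of letters $a_i$ before the first $c_i$ is geometric. It is zero with probability $\theta/(1-\theta^2)\le2\theta$. Its mass function is decreasing, so it is a positive multiple of $k$ with probability at most $1/k$. For $n\ge6$,

$$\Pr[W\in L]\le d\left(\frac1k+2\theta+d\theta\right)\le\frac1{2n}+\frac{32n+256n^2}{8^n}\le\frac1n.\qquad∎$$

**Proof of Theorem 4.1(2).** Put $T=\Delta(\mathsf r)$ and $N=2^n$. A nonempty word of increments is *balanced* if each $a_i$ occurs in it a multiple of $k$ times. A word is *typical* if it begins with $N$ increments and this prefix has no balanced factor.

*Most words are typical.* The first $N$ draws fail to be increments with probability at most $2N\theta=2^{1-2n}$. Conditioned on being increments, they are independent and uniform.

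Fix an interval of positions among them. It can be balanced only if its length is at least $k$, and $k\ge16n$. Group the increments into $8n$ pairs. An interval of this length meets at most $4n$ pairs with probability at most $2^{8n}2^{-k}\le2^{-8n}$.

Now condition on the pair used at each position. For each pair that is met, the count of its first letter is divisible by $k$ with probability at most $1/2$, because changing one position changes the count by one. These events are independent for different pairs. The interval is therefore balanced with probability at most $2^{-8n}+2^{-4n}\le2^{1-4n}$. There are at most $N^2$ intervals, so

$$\Pr[W\text{ is not typical}]\le2^{2-2n}.$$

*A promised typical word repeats no node in its first $N$ steps.* Let $w$ be such a word. Suppose that a nonempty factor $f$ of its first $N$ letters leads from some node back to that node. Since $f$ is not balanced, some $a_i$ occurs in $f$ a number of times that is not divisible by $k$.

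By Lemma 3.2, $w\notin L$. So $c_i$ occurs in $w$, necessarily after position $N$. As $k$ is prime, we can repeat $f$ so that the number of letters $a_i$ before the first $c_i$ becomes divisible by $k$. The new word lies in $L$ and reaches the same node as $w$. It is therefore promised, contrary to Lemma 3.2.

*Few words repeat no node.* A run from the root that has used only tree edges has visited every ancestor of its current node. Its first back edge would repeat a node. Hence a run without repetition uses only tree edges and is determined by its last node.

The promised typical words thus have at most $|T|$ distinct prefixes of length $N$. Each has probability at most $d^{-N}$. By Theorem 3.3,

$$\mathbb P_\varphi(\Delta)\le2^{2-2n}+|T|\,d^{-N}.$$

If $|T|\le2^N$, this is at most $2^{2-2n}+8^{-N}\le2^{-n}$.

Finally, a bound above $2^{-n}$ requires some typical word to be promised. The pumping argument applies to any graph that presents $T$, and it gives $N+1$ distinct nodes of that graph. ∎

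## C Appendix for Section 5

### C.1 Proof of Lemma 5.2

By [12], $\mathcal L$ is accepted by an alternating machine in polynomial space. We may assume that every non-halting configuration has two successors, and that every computation halts within $N=2^{\mathrm{poly}(|y|)}$ steps.

Use one variable for each state, each head position, and each pair of a cell and a symbol. For every non-halting state, head position and scanned symbol, introduce actions whose precondition asserts these three facts. A universal state gets one action, whose effects perform its two transitions. An existential state gets one action for each transition, with two equal effects. Rejecting states enable no action.

Add a binary counter, initially zero, whose maximum value is at least $2N$. For each bit $j$, one action requires the accepting state, bit $j$ clear, and all lower bits set. Both of its effects increment the counter. The action $\mathsf{claim}$ requires the accepting state and all bits set, and it changes nothing.

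Valid plays are exactly the initial segments of computations of the machine, continued after acceptance by counting and then claiming. The three assertions follow. ∎

### C.2 Proof of Lemma 5.3

A *dialogue* is a prefix of a concatenation of words $\mathsf{pad}^k\,\mathsf{go}\,w\,\mathsf{stop}\,\mathsf{bad}$, where each $w$ is a round word. The label $\mathsf{bad}$ is sent by $\mathsf r$ to $\mathsf s$. All the other labels are sent by $\mathsf s$ to $\mathsf r$.

**Claim.** *Suppose that a path from the root of $T$ spells a dialogue and ends at a branching with an input from $\mathsf s$. Then this branching accepts every message of $\mathsf s$ that extends the dialogue.*

To see this, unfold $T$ until the path uses only tree edges. Take a realiser that chooses the summands on the path, and substitute it for $R^\omega$ in $M$. The other participants of $M$ can produce every dialogue. A missing label would therefore make $\mathsf{error}$ reachable, contradicting Lemma 2.2 and soundness.

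**The set $Z$.** Let $Z_0$ be the set of all nodes. Let $Z_{j+1}$ consist of the nodes $u$ for which some $k\ge0$ has the following property: there is no round word $w\in L$ such that $u\cdot\mathsf{pad}^k\,\mathsf{go}\,w\,\mathsf{stop}$ exists and escapes $Z_j$.

This operation is monotone, so the sequence decreases to a fixed point $Z=Z_J$. It remains to show that $Z_J$ contains the root. Suppose that it does not. Then $J\ge1$, and each $Z_j$ with $j\ge1$ omits some node.

Take $j\ge1$ and $u\notin Z_j$. The case $k=0$ gives a round word $w_{u,j}\in L$ such that $u\cdot\mathsf{go}\,w_{u,j}\,\mathsf{stop}$ escapes $Z_{j-1}$. The cases $k\ge1$ show that $u\cdot\mathsf{pad}$ exists and lies outside $Z_j$.

**A test.** In the following test, $\mathsf s$ guesses the current node of $T$ after each answer $\mathsf{bad}$. We use the conventions of Appendix A. For $1\le j\le J$ and $u\notin Z_j$, define

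$$Q(u,j)=\&\left\{\begin{array}{l}\mathsf h_1?.\ \mathsf r!\mathsf{pad}.\ Q(u\cdot\mathsf{pad},j),\\ \mathsf h_0?.\ \mathsf r!(\mathsf{go}\,w_{u,j}\,\mathsf{stop}).\ \&\{\mathsf r?\mathsf{ok}.\mathit{Loop},\ \mathsf r?\mathsf{bad}.Q(j-1),\ \mathsf r?\mathit{other}.\mathsf{end}\}\end{array}\right\}.$$

Here $Q(0)=\mathsf{end}$. For $j\ge1$, the selection $Q(j)$ draws $u\notin Z_j$ uniformly, sends its name to $\mathsf g$, and continues as $Q(u,j)$. Participant $\mathsf g$ accepts these names forever. The equations are finite and guarded, so they define types.

Let $\Delta'$ be the test context with $\mathsf s:Q(\text{root},J)$ and $\mathsf r:T$. Let $M'$ be the corresponding session with $R^\omega$ at $\mathsf r$.

**The test is safe.** Every output from $\mathsf s$ to $\mathsf r$ extends a dialogue, whether or not the guesses were right. By the Claim, it is accepted whenever $\mathsf r$ listens to $\mathsf s$. When $\mathsf s$ listens to $\mathsf r$, it accepts every label of $T$. The remaining messages match by construction. Hence $\Vdash M':\Delta'$.

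**The context avoids deadlock with positive probability.** Let $p$ be the least probability that occurs in $T$, and put $\delta=p/|T|$. Consider a state in which $\mathsf s$ is at $Q(u,j)$ and $\mathsf r$ is at $u\notin Z_j$. We show by induction on $j$ that every scheduler avoids deadlock from this state with probability at least $\delta^j$.

Padding keeps the guess of $\mathsf s$ equal to the node of $\mathsf r$, and it cannot deadlock. If padding ends, $\mathsf r$ accepts the whole word and reaches a node that escapes $Z_{j-1}$. Whichever summand is picked there, one of the following happens with probability at least $p$:

- $\mathsf r$ sends $\mathsf{ok}$, and $\mathsf s$ enters $\mathit{Loop}$;
- $\mathsf r$ sends $\mathsf{bad}$ and moves to a node $u'\notin Z_{j-1}$.

In the second case $j-1\ge1$, because $Z_0$ contains every node. The node $u'$ is a branching, so $\mathsf r$ waits there. Then $\mathsf s$ draws $u'$ with probability at least $1/|T|$, and the induction hypothesis applies. Thus $\mathbb P_{\sf df}(\Delta')\ge\delta^J>0$.

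**The session can be made to deadlock almost surely.** Whenever $\mathsf s$ is at $Q(u,j)$, the scheduler first lets $R^\omega$ pick its index $i$. It chooses $\mathsf h_0$ if $w_{u,j}\in L_i$, and $\mathsf h_1$ otherwise.

Each $\mathsf{pad}$ causes a fresh pick, and each pick succeeds with probability at least $1/m$. So almost surely all $J$ rounds finish with the answer $\mathsf{bad}$. Then $\mathsf s$ terminates and the session deadlocks. The scheduler is fair because its paths are almost surely finite. Thus $\mathbb P_{\sf df}(M')=0$, which contradicts soundness. ∎

### C.3 Proof of Theorem 5.1

Let $\Delta_0$ consist of the four types in §5.2 together with $\mathsf r:D^\omega$. Every message in $\Delta_0$ is accepted when its recipient listens to its sender, so $\Delta_0$ is safe. It types the session by Lemmas 2.2 and 3.1.

Three observations apply both to the session and to $\Delta_0$.

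- Deadlock arises only from the output to $\mathsf z$.
- Under a fair scheduler, each round almost surely finishes. Padding ends because $\mathsf h_0$ is enabled at each repetition. The play ends with probability $1/2$ after each move.
- A fair path on which $\mathsf{ok}$ is sent is live. Both $\mathsf r$ and $\mathsf g$ terminate, and $\mathit{Loop}$ serves both helpers forever.

**The true probabilities.** The monitor fixes its index before it receives $\mathsf{go}$. It answers $\mathsf{bad}$ only if the test drawn later has the same index. Each round therefore ends in $\mathsf{bad}$ with conditional probability at most $1/m\le1/2$. For $\theta=0$, the answer $\mathsf{ok}$ is almost surely sent, so the session is almost surely live. For $\theta>0$, deadlock has probability at most $\theta\sum_{j\ge1}2^{-j}=\theta\le2^{-|y|}$.

**The case $y\notin\mathcal L$.** Fix a fair scheduler of $\Delta_0$, and condition on a history ending with $\mathsf{go}$. Let $\eta$ be the probability that the play of this round is invalid.

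With probability $4^{-N}$, the first $N$ bits follow the strategy of Lemma 5.2(2) and the play has more than $N$ moves. Hence $\eta\ge4^{-N}$. The tested variable is uniform and independent of the play. On words outside $L$, the type $D^\omega$ can only answer $\mathsf{ok}$. Therefore

$$\Pr[\text{the round ends in }\mathsf{ok}]\ge\eta/m\ge4^{-N}/m.$$

For $\theta=0$, some round almost surely ends in $\mathsf{ok}$, and so $\mathbb P_{\sf live}(\Delta_0)=1$.

Now let $\theta>0$. By Lemma 5.2(3), a valid play ending with $\mathsf{claim}$ has more than $2N$ moves. This has probability at most $4^{-N}\le\eta$. So the last action is $\mathsf{claim}$ with probability at most $2\eta$, and

$$\Pr[\text{the round ends in deadlock}]\le2\theta\eta\le2m\theta\cdot\Pr[\text{the round ends in }\mathsf{ok}].$$

At most one round ends in $\mathsf{ok}$. Summing over all rounds gives $\mathbb P_{\sf df}(\Delta_0)\ge1-2m\theta=1-2^{-|y|}$. Every discipline admits the typing $\Delta_0$, which proves the second row of the table.

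**The case $y\in\mathcal L$.** Let $\Vdash M:\Delta$, and take $Z$ from Lemma 5.3. Choose a realiser of $\Delta(\mathsf r)$ as follows. At every selection that does not escape $Z$, choose a summand that has no branch $\mathsf s!\mathsf{ok}$ and whose branch $\mathsf s!\mathsf{bad}$, if any, leads into $Z$. Substitute this realiser for $R^\omega$ to obtain $M'$. By Lemma 2.2 and soundness, $M'$ cannot reach $\mathsf{error}$, and $\mathbb P_\varphi(\Delta)\le\mathbb P_\varphi(M')$.

We schedule $M'$ so that each round starts with $\mathsf r$ at a node $u\in Z$. The scheduler pads $k$ times, with $k$ given by Lemma 5.3 for $u$. It then chooses actions by the strategy of Lemma 5.2(1). Every resulting round word lies in $L$.

The helpers and the observer communicate only with $\mathsf s$. If $\mathsf r$ refuses a message of $\mathsf s$, or fails to answer $\mathsf s$, the session therefore deadlocks. Otherwise $\mathsf r$ answers from a selection that does not escape $Z$. Its answer is not $\mathsf{ok}$, and any label other than $\mathsf{bad}$ would cause an error. So it answers $\mathsf{bad}$ and returns to $Z$. In particular, $\mathsf s$ never receives $\mathsf{ok}$.

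This scheduler is fair. Almost every infinite path has infinitely many rounds. Each round involves both helpers and messages in both directions between $\mathsf s$ and $\mathsf r$. Every pending flip, and every output to $\mathsf g$, must be performed for the rounds to continue.

If $\theta=0$, the observer never receives a message, so $\mathbb P_{\sf live}(M')=0$. If $\theta>0$, every sufficiently long play ends with $\mathsf{claim}$. Each round then deadlocks with conditional probability bounded away from zero, so $\mathbb P_{\sf df}(M')=0$. In both cases the corresponding bound of $\Delta$ is $0$. ∎

## D Appendix for Section 6

### D.1 Proof of Theorem 6.1

We assume that no branching of $P$ repeats a participant–label pair, since otherwise $P$ is untypable. A *prefix* now includes its sort.

**Heads and resolutions.** A *position* is an occurrence of a subprocess. Draw *silent edges* from each flip or conditional to its two branches. Draw them also from $\mu X.Q$, and from each occurrence of that $X$, to $Q$. By guardedness, these edges form an acyclic graph. Its sinks are the occurrences of $\mathbf 0$, outputs and branchings. The *heads* of a set of positions are the sinks reachable from it.

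Each position $x$ has a finite set $\mathrm{Res}(x)$ of distributions on heads:

- at a sink, the point mass on that sink;
- at a conditional, binder or variable, the union of the sets of its successors;
- at $\mathsf{flip}(p)\{x_1,x_2\}$, all mixtures $p\nu_1+(1-p)\nu_2$ with $\nu_i\in\mathrm{Res}(x_i)$.

For a prefix $\pi$, let $U_\pi$ be the set of $\pi$-continuations of the heads of $U$. For a distribution $\nu$ on output heads, let $\nu(\pi)$ be the mass of the heads with prefix $\pi$. Let $\nu_\pi$ be the set of continuations of those heads that lie in the support of $\nu$.

**The candidate type.** The *viable* sets form the largest family of nonempty sets of positions in which every member $U$ satisfies one of the following clauses. Each clause also defines a type $\tau(U)$.

- **(e)** All heads of $U$ are $\mathbf 0$. Then $\tau(U)=\mathsf{end}$.
- **(b)** All heads of $U$ are branchings with the same set of senders. Each sender has a prefix $\pi$ that is offered by every head and has $U_\pi$ viable. Then $\tau(U)=\&\{\pi.\tau(U_\pi)\}$, over all such prefixes.
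- **(o)** All heads of $U$ are outputs. For each $x\in U$ and $\nu\in\mathrm{Res}(x)$, heads in the support of $\nu$ with the same participant and label have the same sort, and every nonempty $\nu_\pi$ is viable. Then $\tau(U)=\sum_\nu\oplus\{\nu(\pi):\pi.\tau(\nu_\pi)\}_\pi$, over all these $\nu$.

The nonempty subsets of viable sets satisfy the clauses, so they are viable. By coinduction, if $\emptyset\ne U\subseteq U'$ and $U'$ is viable, then

$$\tau(U)\leqslant\tau(U').\tag{1}$$

Indeed, passing to a subset can only add inputs from the same senders or remove summands. We write $\tau(x)$ for $\tau(\{x\})$. We claim that $P$ is typable exactly when all singletons are viable, and that $\tau(P)$ is then its least type.

**Necessity and leastness.** Take a derivation with the given sorting, and let $T_x$ be the last type it assigns at position $x$. Say that $T$ *bounds* $U$ if $T_x\leqslant T$ for all $x\in U$. Induction along silent edges gives two facts.

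1. If $T_x$ is $\mathsf{end}$ or a branching, then $T_h\leqslant T_x$ for every head $h$ of $x$.
2. If $T_x$ is a selection, then all heads of $x$ are outputs. Moreover, each $\nu\in\mathrm{Res}(x)$ is *matched* by a summand of $T_x$: the summand has the probabilities $\nu(\pi)$, and its continuation at $\pi$ bounds $\nu_\pi$.

At sinks, both facts follow from the typing rules. Both are preserved when $T_x$ is replaced by a supertype. This handles conditionals, binders and variables, whose successors $x'$ satisfy $T_{x'}\leqslant T_x$.

At a flip, a merge of branchings or of $\mathsf{end}$ types is a supertype of both operands, which gives fact 1. For fact 2, merge the summands that match $\nu_1$ and $\nu_2$. The result has the probabilities of their mixture, and each joined continuation bounds the union of the two continuation sets.

Now let $T$ bound a nonempty set $U$.

- If $T=\mathsf{end}$, all heads of $U$ are $\mathbf 0$.
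- If $T$ is a branching, fact 1 shows that each head has the senders of $T$ and offers each prefix $\pi$ of $T$. The $\pi$-continuation of $T$ bounds $U_\pi$.
- If $T$ is a selection, fact 2 matches every relevant $\nu$ by a summand of $T$. The sorts agree because that summand is well formed.

Hence the bounded sets satisfy the three clauses and are viable. The same three cases give $\tau(U)\leqslant T$ by coinduction. In particular, every singleton is viable and $\tau(P)\leqslant T_P$.

**Sufficiency.** Suppose that all singletons are viable. Give the variable of $\mu X.Q$ the type $\tau(Q)$. We derive the type $\tau(x)$ at each position $x$ by induction on the syntax. For $\mathbf 0$, prefixes, variables and binders, this is immediate from the definition.

Let $x$ have branches $x_1,x_2$. If $x$ is a conditional, or a flip whose heads are not outputs, then $\{x_1,x_2\}$ is viable and $\tau(\{x_1,x_2\})=\tau(x)$. By (1), both branches have type $\tau(x)$. This types the conditional. It also types the flip, because a branching or $\mathsf{end}$ merges with itself.

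Finally, let $x$ be a flip with output heads. Take $\nu_i\in\mathrm{Res}(x_i)$, and let $\nu$ be their mixture. Shared participant–label pairs have equal sorts by (o). At a shared prefix $\pi$, both continuations are subtypes of $\tau(\nu_\pi)$ by (1). By (F3) their join exists, and it is a subtype of $\tau(\nu_\pi)$. Thus $\tau(x_1)\sqcap_p\tau(x_2)$ is defined and is a subtype of $\tau(x)$.

**Size and time.** The product $D$ of the denominators of all flips is at most $2^n$. A silent path visits each flip at most once. Every probability in every $\nu$ is therefore a multiple of $1/D$, and

$$|\mathrm{Res}(x)|\le(D+1)^n=2^{O(n^2)}.$$

The sets $\mathrm{Res}(x)$ are computed bottom-up. Viability is computed by repeatedly deleting sets that fail the clauses, from at most $2^n$ candidates. The total time is $2^{O(n^2)}$.

To obtain a term, unfold the graph and stop at each repeated ancestor. The depth is $O(2^n)$ and the degree is $2^{O(n^2)}$. The term therefore has size $2^{2^{O(n)}}$. ∎

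### D.2 Proof of Theorem 6.2

**Upper bounds.** Enumerate the at most $3^n$ sortings, and compute the least type of each process for each sorting. By Theorem 6.1 and (F2), $M$ is typable exactly when one of the resulting contexts is safe. In that case $\mathsf{val}_\varphi(M)$ is the largest value of $\mathbb P_\varphi$ among the safe ones.

We do not unfold the graphs into terms. Their product is a labelled MDP of size $2^{O(n^2)}$. It is bisimilar to the MDP of the unfolded context, with the same labels, probabilities and pending prefixes, so it has the same safety status and the same values. Now apply (F4).

**Hardness.** Modify the sessions of §5.2 as follows. Remove the helpers, start each round with $\mathsf r!\mathsf{go}$, and replace $\mathit{Loop}$ by $\mathbf 0$. In the process of $\mathsf s$, replace each race $F_\alpha$ with $\alpha<\kappa$ by

$$\mathsf{flip}(\tfrac12)\{\mathsf r!\mathsf{skip}.B_\alpha,\ \ \mathsf r!\mathsf{skip}.F_{\alpha+1}\},$$

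where $B_\alpha$ and $F_{\alpha+1}$ now denote the corresponding processes. This leaves three participants and no races. For deadlock-freedom, also remove $\mathsf g$, delete $\mathsf g!\mathsf{tok}$, and replace $\mathsf g!\mathsf{tick}$ by $\mathsf r!\mathsf{pad}$. This leaves two participants.

With all sorts $\mathsf{bool}$, every singleton is viable, and Appendix D.1 gives the least types. Each new flip has the type $\mathsf r!\mathsf{skip}$ followed by the sum of its two continuations. The scheduler of the context therefore chooses the actions. All other flips of $\mathsf s$ keep their probabilities.

After $\mathsf{go}\,w\,\mathsf{stop}$, the least type of $\mathsf r$ is the sum of the answers of the $m$ checkers. It offers $\mathsf{bad}$, followed by a new round, exactly when $w\in L$. The additional letters $\mathsf{skip}$ do not affect membership in $L$. This least context is safe.

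Other sortings give no better value. All outputs have sort $\mathsf{bool}$. If a least context for another sorting is safe, it accepts each message that is sent and moves to the same sets of positions. It therefore has the same transitions.

If $y\in\mathcal L$, a scheduler follows Lemma 5.2(1) and selects $\mathsf{bad}$ in every round. It is fair, since each enabled communication and each pending internal choice must be resolved for the round to proceed. For $\theta=0$ the observer starves. For $\theta>0$ deadlock occurs almost surely. Hence $\mathsf{val}_\varphi=0$.

If $y\notin\mathcal L$, the estimates for one round in Appendix C.3 apply unchanged. They give $\mathsf{val}_{\sf live}=1$ for the three-party session and $\mathsf{val}_{\sf df}\ge1-2^{-|y|}$ for the two-party session. For nonempty $y$, the threshold $1/2$ separates the two cases. Since EXPTIME is closed under complement, the threshold problem is EXPTIME-hard. ∎
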